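# Chasing Subspaces under the Manhattan Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Convex Body Chasing in $\mathbb{R}^d$ when every request has dimension at most $k$, and in particular when every request is an affine subspace. For the Manhattan distance we give a deterministic $O(k\log(2d/k))$-competitive algorithm. We show that this ratio is optimal for all $k<d\le 2^k$, even for randomized algorithms and even if all requests are subspaces. The best ratio that followed from published results was $O(\min\{d,k\sqrt d\})$. For the $\ell_p$ distance with $1<p\le 2$ we obtain the ratio $O(k/(p-1))$ in every dimension $d$. A dimension-free bound linear in $k$ was known only for $p=2$. The main tool is a reduction that lets an online algorithm rely on one random linear sketch for an arbitrarily long input, although the sketch fails in some steps.

## 1 Introduction

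All problems in this paper are set in $\mathbb{R}^d$ with a norm $\|\cdot\|$, and the algorithm starts at $x_0=0$. We write $\ell_p^d$ when the norm is $\|\cdot\|_p$, so $p=1$ gives the Manhattan distance. Throughout, $1\le k<d$, and $\Delta x_t$ stands for $x_t-x_{t-1}$.

**Convex Body Chasing:** Nonempty closed convex sets $\mathcal F_1,\dots,\mathcal F_T$ arrive one at a time. When $\mathcal F_t$ arrives, the algorithm chooses $x_t\in\mathcal F_t$. We call such a sequence of points a *path*. Its cost is its length $\sum_t\|\Delta x_t\|$, and $\mathrm{Opt}$ is the least length of a path. An algorithm is $c$-competitive if it never pays more than $c\cdot\mathrm{Opt}$.

**$k$-Chasing and Subspace Chasing:** In $k$-Chasing, the affine hull of each request has dimension at most $k$. Different requests may have unrelated affine hulls. In Subspace Chasing, the requests are themselves affine subspaces.

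**Lazy Convex Body Chasing and Online Convex Optimization:** Here the algorithm may choose any $x_t$, and pays $F_t(x_t)$ in addition to its movement. In the lazy problem, $F_t$ is $\epsilon_t\ge0$ times the distance to a convex set. In Online Convex Optimization, $F_t$ is a lower semicontinuous convex function with values in $[0,\infty]$ that is finite somewhere.

### 1.1 The History

Antoniadis, Barcelo, Nugent, Pruhs, Schewior and Scquizzato [2] gave a $2^{O(d)}$-competitive algorithm for Subspace Chasing, for the Euclidean distance as well as the Manhattan distance and other standard norms. The Manhattan distance is the one that occurs in their motivating application. There, coordinate $i$ counts the active servers in data center $i$, and every server that is switched on or off incurs a fixed charge. A request of dimension $k$ says that the admissible configurations currently have $k$ degrees of freedom.

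**General convex bodies:** Convex Body Chasing goes back to [11], and [9] gave the first competitive algorithm for every dimension. [4] and [15] achieved the ratio $O(d)$. The Steiner point algorithm of Sellke [15] is $d$-competitive in every norm. Christianson [10] recently proved a lower bound of $\Omega(d)$ in every norm, and hence a lower bound of $\Omega(k)$ for $k$-Chasing.

**Low-dimensional requests:** For lines and the Euclidean distance, [11] and [2] gave constant ratios, and [7] lowered the constant to 3. Argue, Gupta and Guruganesh [3] gave a $(2k+1)$-competitive algorithm for Euclidean $k$-Chasing. They rotate each request into a fixed space of dimension $2k+1$. Rotations do not preserve other norms. So in $\ell_p^d$ with $p<2$, the best published bounds that we know of give the ratio
$$\min\{d,\ (2k+1)\,d^{1/p-1/2}\}.$$

**Finite requests:** Bubeck, Coester and Rabani [8] proved a randomized lower bound of $\Omega(k^2)$ for chasing sets of $k$ points in general metric spaces. Their construction underlies [10]. Since transportation on a tree is a Manhattan distance, it also gives an $\Omega(k^2)$ bound for chasing simplices in $\ell_1^d$ when $d$ is large enough.

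### 1.2 Our Results

Our main result is that the optimal competitive ratio for chasing subspaces of dimension at most $k$ under the Manhattan distance is
$$\Theta\bigl(k\log(2d/k)\bigr)\qquad\text{for all } k<d\le 2^k .$$
The same holds for $k$-Chasing. For instance, when $d=k^2$ the known bounds for $k$-Chasing were $\Omega(k)$ and $O(k^2)$, and the answer is $\Theta(k\log k)$. All hidden constants in this paper are absolute.

In Section 2 we reduce $k$-Chasing to a static question about the norm. A random sketch with $O(k)$ rows may detect, with high probability, every move that is possible in one given step. On a long input it will nevertheless fail in some steps, and the algorithm could do most of its moving in exactly those steps. We repair the sketch during each run of failures by adding coordinates that vanish on the last request before the run. The optimum pays for these coordinates only in proportion to its movement during the run. We then apply a version of Sellke's algorithm in which each block of coordinates has its own guarantee.

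In Section 3 we construct the sketches. Theorem 1 gives the ratio $O(k/(p-1))$ for $k$-Chasing in $\ell_p^d$ with $1<p\le2$. By [10] this is optimal for every fixed $p$. Theorem 2 gives the ratio $O(k\log(2d/k))$ in $\ell_1^d$, for all $k<d$. Corollary 1 carries both bounds over to lazy bodies and to functions. The probabilistic tools are known: stable sketches and quantile estimators [13], their use on subspaces [5, 16], the small-ball method [14], and scaling by reciprocals of uniform variables [1].

In Section 4 we prove a lower bound of $\Omega(k\min\{k,\log(2d/k)\})$ for subspaces in $\ell_1^d$ (Theorem 3). We follow the three-stage recursion of [8]. The new points are that the requests are affine hulls, and that each level of the recursion copies only a small group of coordinates. The second point is what gives the right dependence on $d$.

For the Euclidean distance we only recover the $O(k)$ bound of [3], and we prove nothing for $p>2$. When $\log d$ is much larger than $k$, our Manhattan bounds no longer match. We make no claim about running time.

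## 2 Reductions

Lemma 1 bounds the movement in each factor of a product space, and Lemma 2 repairs a sketch in the steps where it fails. Lemma 3 combines them into a reduction from $k$-Chasing to a decomposition of the norm.

The first lemma is Sellke's argument [15], applied with a product density.

**Lemma 1.** *Let $Z=Z_0\times\dots\times Z_r$, where $Z_j$ is a normed space of dimension $n_j\ge1$, and let the norm on $Z$ be the sum of the norms of the factors. There is a deterministic algorithm for Convex Body Chasing in $Z$ whose total movement in $Z_j$ is at most $4n_j\mathrm{Opt}$, for all $j$ simultaneously.*

*Proof.* Let $B_j$ be the ball of radius $1/2$ in the dual norm $\|\cdot\|_*$ of $Z_j$, and let $B=\prod_jB_j$. The dual unit ball of $Z$ is $2B$. For $v\in2B$ put
$$h_t(v)=\inf\Bigl\{\sum_{i\le t}\|\Delta y_i\|-\langle v,y_t\rangle\Bigr\},$$
where the infimum is over paths $y$ for the first $t$ requests. These functions are finite and concave. Since $\|\Delta y_t\|\ge\langle v,\Delta y_t\rangle$, we have $0=h_0\le h_1\le\cdots$.

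By concavity, $h_t$ is Lipschitz on a neighborhood of $B$. For $v\in B$ the infimum is attained, because the objective is at least half the length of the path. If $h_t$ is differentiable at $v\in B$, then $-\nabla h_t(v)$ is the endpoint of a minimizing path, so it lies in $\mathcal F_t$.

**Algorithm:** Let $\mu_j$ be the uniform probability density on $B_j$, and put $\rho_j(v)=(n_j+1)(1-2\|v\|_*)\mu_j(v)$. This is a Lipschitz probability density. With $\rho=\prod_j\rho_j$, move to
$$z_t=-\int\rho\,\nabla h_t=\int h_t\,\nabla\rho .$$
The two integrals agree by integration by parts, and the first shows that $z_t\in\mathcal F_t$.

**Analysis:** Let $\xi$ be a dual unit vector of $Z_j$. Then $|\partial_\xi\rho|\le2(n_j+1)\nu_j$ almost everywhere, where $\nu_j=\mu_j\prod_{i\ne j}\rho_i$. As $h_t\ge h_{t-1}$, the movement in $Z_j$ in step $t$ is at most $2(n_j+1)\int(h_t-h_{t-1})\nu_j$. The total is at most $4n_j\int h_T\nu_j$. For an optimal path $y$ we have $h_T(v)\le\mathrm{Opt}-\langle v,y_T\rangle$. Since $\nu_j$ is a symmetric probability density, $\int h_T\nu_j\le\mathrm{Opt}$. □

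Now consider an instance of $k$-Chasing, and put $\mathcal F_0=\{0\}$. Let $U_t$ be the linear span of $\mathcal F_t-\mathcal F_{t-1}$. It has dimension at most $2k+1$, and it contains every move that is possible in step $t$. It also contains $E_t$, the linear span of $\mathcal F_t-\mathcal F_t$.

**Lemma 2.** *Let $A:\mathbb R^d\to\mathbb R^n$ be linear, and let $\phi:\mathbb R^d\to\mathbb R$ satisfy*
$$\phi(0)=0,\qquad|\phi(w)-\phi(w')|\le\|A(w-w')\|_2\quad\text{for all }w,w'. \tag{1}$$
*Call step $t$ bad if $\phi$ is positive somewhere on $U_t$. There are affine maps $R_t:\mathbb R^d\to\mathbb R^n$, determined online and with $R_0=0$, such that for every path $x$ the points $z_t=R_tx_t$ satisfy*
$$\phi(\Delta x_t)\le\|\Delta z_t\|_2\quad\text{for all }t, \tag{2}$$
$$\sum_t\|\Delta z_t\|_2\le2\sum_{t\text{ bad}}\|A\Delta x_t\|_2 . \tag{3}$$

*Proof.* Call the remaining steps good, including step 0. For good $t$ put $R_t=0$. For bad $t$, let $g$ be the last good step before $t$, and let $\Pi$ be the orthogonal projection onto the orthogonal complement of $AE_g$. Put $R_tx=\Pi A(x-o)$, where $o\in\mathcal F_g$. This map vanishes on $\mathcal F_g$ and does not depend on the choice of $o$. Hence
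$$\Delta z_t=\Pi A\Delta x_t$$
in every bad step, including the first one of a run.

In a good step, (2) holds because $\phi(\Delta x_t)\le0$. In a bad step, choose $w\in E_g$ with $A(\Delta x_t-w)=\Pi A\Delta x_t$. We have $\phi(w)\le0$ because $g$ is good (if $g=0$, then $w=0$). So (1) gives (2).

For (3), consider a maximal run of bad steps. During the run, $z$ starts at 0 and moves at most $\sum\|A\Delta x_t\|_2$, summed over the run. In the following step, if there is one, $z$ returns to 0 and moves at most the same amount. In all other steps $z$ does not move. □

We call a random function $\phi:\mathbb R^d\to\mathbb R$ an *$(n,D)$-term*, where $n\ge 1$ and $D>0$, if there is a random linear map $A:\mathbb R^d\to\mathbb R^n$ for which one of the following holds.

- **Type I:** $\phi(w)=|Aw|$ for a fixed norm $|\cdot|$ on $\mathbb R^n$, and $\mathbb E[\phi(w)]\le D\|w\|$ for all $w$.
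- **Type II:** Condition (1) always holds. Moreover, for every linear subspace $U$ of dimension at most $2k+1$ and every $w$,
$$\mathbb E\bigl[\mathbf 1\{\phi\text{ is positive somewhere on }U\}\,\|Aw\|_2\bigr]\le D\|w\| .$$

**Lemma 3.** *For $j=1,\dots,r$, let $\phi_j$ be an $(n_j,D_j)$-term. The terms need not be independent. Suppose that in every outcome, $\|w\|\le\sum_j\phi_j(w)$ for all $w$. Then $k$-Chasing has a deterministic algorithm with competitive ratio $12\,\Sigma^2$, where $\Sigma=\sum_j\sqrt{n_jD_j}$.*

*Proof.* We first describe a randomized algorithm.

**Algorithm:** Draw the terms once, before the first request. For a term of Type I, let $R^j_t$ be its map $A$ for all $t$, and let $|\cdot|_j$ be its norm. For a term of Type II, take $R_t^j$ from Lemma 2, and let $|\cdot|_j$ be the Euclidean norm. Put $\lambda_j=\sqrt{n_j/D_j}$, and give $Z=\mathbb R^d\times\prod_j\mathbb R^{n_j}$ the norm
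$$\Sigma\cdot\|x\|+\sum_j\lambda_j|z^j|_j .$$
When $\mathcal F_t$ arrives, pass the closed convex set $\{(x,R_t^1x,\dots,R_t^rx):x\in\mathcal F_t\}$ to the algorithm of Lemma 1. If it answers $(x_t,z_t^1,\dots,z_t^r)$, move to $x_t$.

**Analysis:** Fix the input, and let $\mathrm{Opt}'$ be the optimal cost in $Z$. An optimal path for the original input does not depend on the random choices, and neither do the spaces $U_t$. Lift this path to $Z$. By (3) and the definition of a term,
$$\mathbb E[\mathrm{Opt}']\le\Bigl(\Sigma+2\sum_j\lambda_jD_j\Bigr)\mathrm{Opt}=3\,\Sigma\cdot\mathrm{Opt}.$$
In every outcome, the hypothesis, inequality (2) and Lemma 1 give, in this order,
$$\sum_t\|\Delta x_t\|\le\sum_j\sum_t\phi_j(\Delta x_t)\le\sum_j\sum_t|\Delta z^j_t|_j\le\sum_j\frac{4n_j}{\lambda_j}\mathrm{Opt}'=4\,\Sigma\cdot\mathrm{Opt}' .$$
So the expected cost is at most $12\,\Sigma^2\,\mathrm{Opt}$.

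**Derandomization:** As in [2, 6], the deterministic algorithm moves to $\mathbb E[x_t]$. The point $x_t$ is measurable, because by continuity the badness of a step and the functions $h_t$ can be defined using countable dense sets. It is integrable by the bound just proved. Its expectation lies in $\mathcal F_t$, and $\|\mathbb E[\Delta x_t]\|\le\mathbb E[\|\Delta x_t\|]$. □

## 3 Subspace Chasing

This section proves the upper bounds. They hold for $k$-Chasing, and therefore for subspaces of dimension at most $k$. Lemma 4 builds the required decomposition from a single random linear functional. It allows a seminorm $N$ to cover the vectors that the functional misses.

**Lemma 4.** *Let $N$ be a seminorm with $N(w)\le5\|w\|$ whose kernel has codimension $r$. Let $\Lambda\ge1$, and let $s$ be a random vector such that, for every $w$,*
$$\mathbb P\bigl[\,|\langle s,w\rangle|\ge\|w\|-N(w)\bigr]\ge\tfrac1{10}\qquad\text{and}\qquad\mathbb E\bigl[|\langle s,w\rangle|\bigr]\le\Lambda\|w\| . \tag{4}$$
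*Then $k$-Chasing has a deterministic $O(k\Lambda+r)$-competitive algorithm.*

*Proof.* Let $s_1,s_2,\dots$ be independent copies of $s$. For $j\ge0$ and a large absolute integer constant $C$, put
$$n_j=Ck\,8^j,\qquad\alpha_j=\tfrac1{10}(1-2^{-j-1}),\qquad\varepsilon_j=\tfrac1{10}\,2^{-j-3}.$$
Then $\alpha_j+\varepsilon_j+\varepsilon_{j+1}\le\alpha_{j+1}<1/10$. Let $S_j$ be the matrix with rows $s_1,\dots,s_{n_j}$.

**The decomposition:** Let $m_j(w)$ be the least $\tau\ge0$ such that at most $\alpha_jn_j$ entries of $S_jw$ exceed $\tau$ in absolute value. This is an order statistic, so
$$|m_j(w)-m_j(w')|\le\|S_j(w-w')\|_2 .$$
More than $n_0/20$ entries of $S_0w$ have absolute value at least $m_0(w)$. Thus $m_0(w)\le(20/n_0)\|S_0w\|_1$, and for every $J$,
$$\|w\|\le N(w)+\sum_{i\le n_0}\frac{20}{n_0}|\langle s_i,w\rangle|+\sum_{j<J}\bigl(m_{j+1}(w)-m_j(w)\bigr)+\bigl(\|w\|-N(w)-m_J(w)\bigr). \tag{5}$$

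**Failure probabilities:** Fix a linear subspace $U$ of dimension at most $2k+1$. Consider the sets $\{a:|\langle a,w\rangle|>\tau\}$ with $w\in U$ and $\tau\ge0$. Each is a union of two halfspaces and depends only on the orthogonal projection of $a$ onto $U$. So this class has VC dimension $O(k)$.

Let $Y_j$ be the supremum, over the class, of the absolute difference between the probability of a set under $s$ and its relative frequency among $s_1,\dots,s_{n_j}$. For a class of VC dimension $V$ and $n$ independent samples, such a supremum has expectation $O(\sqrt{V/n})$ [17, Theorem 8.3.23].

Changing one sample changes $Y_j$ by at most $1/n_j$. So, for $C$ large enough and every $i$,
$$\mathbb E[Y_j\mid s_i]\le O\Bigl(\sqrt{k/n_j}\Bigr)+1/n_j\le\varepsilon_j/2 .$$
The bounded differences inequality, applied to the other samples, gives
$$\mathbb P[Y_j>\varepsilon_j\mid s_i]\le e^{-n_j\varepsilon_j^2/2}\le e^{-k2^j}.$$
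We multiply by $|\langle s_i,w\rangle|$, take expectations and sum over $i\le n_l$. This shows that, for all $j$, $l$ and $w$,
$$\mathbb E\bigl[\mathbf 1\{Y_j>\varepsilon_j\}\,\|S_lw\|_2\bigr]\le n_l\Lambda e^{-k2^j}\|w\| . \tag{6}$$

**The terms:** We now bound the contribution of each part of (5) to the sum $\Sigma$ of Lemma 3.

- The seminorm $N$ is an $(r,5)$-term of Type I, which we omit if $r=0$. It contributes $\sqrt{5r}$.
- Each of the next $n_0$ summands is a $(1,20\Lambda/n_0)$-term of Type I. Together they contribute $\sqrt{20\Lambda n_0}=O(\sqrt{k\Lambda})$.
- The function $m_{j+1}-m_j$ satisfies (1) with $A=2S_{j+1}$. Suppose that $Y_j\le\varepsilon_j$ and $Y_{j+1}\le\varepsilon_{j+1}$, and let $w\in U$. The fraction of entries of $S_{j+1}w$ that exceed $m_j(w)$ in absolute value is at most $\alpha_j+\varepsilon_j+\varepsilon_{j+1}\le\alpha_{j+1}$. Hence $m_{j+1}(w)\le m_j(w)$. By (6), the function is an $(n_{j+1},\,4n_{j+1}\Lambda e^{-k2^j})$-term of Type II. These terms contribute at most $2\sqrt\Lambda\sum_{j\ge0}n_{j+1}e^{-k2^{j-1}}=O(\sqrt\Lambda)$, whatever $J$ is.
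- Choose $\kappa$ with $\|w\|\le\kappa\|w\|_2\le\kappa^2\|w\|$ for all $w$. The last summand of (5) satisfies (1) with $Aw=2(6\kappa w,S_Jw)$. Suppose that it is positive at some $w\in U$. Then $\{a:|\langle a,w\rangle|>m_J(w)\}$ has probability at least $1/10$ by (4), but relative frequency at most $\alpha_J$. Hence $Y_J>\varepsilon_J$. By (6), the summand is a $(d+n_J,\ 2(6\kappa^2+n_J\Lambda)e^{-k2^J})$-term of Type II. We fix $J$ so large that it contributes at most 1.

Altogether $\Sigma=O(\sqrt{k\Lambda}+\sqrt r)$, and Lemma 3 applies. □

**Theorem 1.** *For $1<p\le2$ and every $d$, there is a deterministic $O(k/(p-1))$-competitive algorithm for $k$-Chasing in $\ell_p^d$.*

*Proof.* Let $X$ be the symmetric $p$-stable variable with characteristic function $e^{-|t|^p}$, and let the coordinates of $s$ be independent copies of $X$. Then $\langle s,w\rangle$ is distributed as $\|w\|_pX$. By Fourier inversion, the density of $X$ is at most $\Gamma(1+1/p)/\pi\le1/\pi$. So $\mathbb P[|X|\ge1]\ge1-2/\pi>1/10$. Moreover,
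$$\mathbb E[|X|]=\frac2\pi\int_0^\infty\frac{1-e^{-t^p}}{t^2}\,dt\le\frac2\pi\Bigl(\frac1{p-1}+1\Bigr)\le\frac2{p-1}.$$
Apply Lemma 4 with $N=0$ and $\Lambda=2/(p-1)$. □

The choice $p=1+1/\log_2d$ already gives the ratio $O(k\log d)$ for the Manhattan distance. For the sharp bound, we let $N$ cover the vectors that are concentrated on $k$ coordinates. We use the theorem of Garnaev and Gluskin [12]: there is an absolute constant $C_0\ge1$ such that, for $1\le r\le d$, some linear subspace $L\subseteq\mathbb R^d$ of codimension at most $r$ satisfies
$$\|z\|_2\le C_0\sqrt{\ln(ed/r)/r}\;\|z\|_1\qquad\text{for all }z\in L .$$

**Theorem 2.** *There is a deterministic $O(k\log(2d/k))$-competitive algorithm for $k$-Chasing in $\ell_1^d$.*

*Proof.* Let $r=\min\{d,\lceil16C_0^2k\ln(ed/k)\rceil\}$. Take $L$ as above, with $L=\{0\}$ if $r=d$. Write $z_H$ for the restriction of $z$ to a set $H$ of coordinates. Since $r\ge k$, for $z\in L$ and $|H|\le k$ we have
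$$\|z_H\|_1\le\sqrt k\,\|z\|_2\le\tfrac14\|z\|_1 .$$
Put $N(w)=5\min_{z\in L}\|w-z\|_1$. Let the $i$-th coordinate of $s$ be
$$\sigma_i\cdot\min\{1/u_i,\,4d\}\cdot\mathbf 1\{u_i\le1/k\},$$
where the $\sigma_i$ are uniform signs, the $u_i$ are uniform in $(0,1)$, and all are independent. Each coordinate has expected absolute value $\Lambda=1+\ln(4d/k)$. This gives the second condition in (4).

For the first condition, let $\|w\|_1=1$ and $H=\{i:|w_i|>1/k\}$, so that $|H|<k$. There are two cases.

Suppose that $\|w_H\|_1\ge1/2$. For every $z\in L$,
$$\tfrac12\le\|z_H\|_1+\|w-z\|_1\le\tfrac14+\tfrac54\|w-z\|_1 .$$
Hence $N(w)\ge1$, and the condition holds trivially.

Otherwise, the set $I=\{i:1/(4d)\le|w_i|\le1/k\}$ satisfies $\|w_I\|_1\ge1/4$. With probability at least $1-e^{-1/4}>1/5$, some $i\in I$ has $u_i\le|w_i|$. The $i$-th summand of $\langle s,w\rangle$ then has absolute value at least 1. Whatever the other signs are, at least one of the two values of $\sigma_i$ gives $|\langle s,w\rangle|\ge1$. So this inequality holds with probability at least $1/10$.

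Lemma 4 now gives the ratio $O(k\Lambda+r)=O(k\log(2d/k))$. □

**Corollary 1.** *The bounds of Theorems 1 and 2 also hold for Lazy Convex Body Chasing with bodies of dimension at most $k$, and for Online Convex Optimization when each function is finite only on a set of dimension at most $k$.*

*Proof.* For lazy bodies we use the reduction of [2]. Pass each body to the chasing algorithm independently with probability $\min\{1,\epsilon_t\}$. By making detours, the offline solution serves the sampled bodies at expected cost at most twice the lazy optimum. The algorithm's expected penalty in a step is at most its expected movement in that step. Moving to the expected position removes the randomness.

For functions we use the epigraph reduction of [9]. In $\ell_p^{d+1}$, request the epigraph of $F_t$, and then the affine hull of the domain of $F_t$ at height 0. This is an instance of $(k+1)$-Chasing whose optimum is at most twice the original one. Let $x_t$ consist of the first $d$ coordinates of the answer to the epigraph. Then $\sum_t\|\Delta x_t\|$ and $\sum_tF_t(x_t)$ are each at most the cost of the chasing algorithm. □

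## 4 A Matching Lower Bound

In this section the norm is $\|\cdot\|_1$ and all requests are affine subspaces. It suffices to consider deterministic algorithms, because a randomized one can be replaced by its expected position.

A *gadget* of rank $k$ with *target* $u\in\ell_1^n$ is a finite nonempty set $\mathcal G$ of finite sequences of subspaces of dimension at most $k$. Each sequence must end with $\{u\}$ and have optimal cost at most 1. In particular, $\|u\|\le1$. The *value* $v$ of the gadget is the minimum, over online algorithms, of the largest cost on a sequence in $\mathcal G$. The minimum exists by compactness. The value is a lower bound on the competitive ratio. Since gadgets can be scaled, this remains true if an additive constant is allowed.

**Runs and rounds:** A *placement* is a linear map $\iota:\ell_1^n\to\ell_1^{n'}$ that sends the standard basis vectors to distinct standard basis vectors. We say that it *uses* the corresponding coordinates. Given a placement, the adversary can play a sequence $(\mathcal F_t)\in\mathcal G$ in two ways.

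- A *run* of size $\eta\ge0$ from a point $P$ requests the subspaces $P+\eta\iota\mathcal F_t$. If the algorithm starts at $P$, then some choice of the sequence costs it at least $v\eta$.
- A *round* of size $\eta>0$ at $P$ involves a second point $Q$. It requests the affine hulls of $\{Q\}\cup(P+\eta\iota\mathcal F_t)$, which have dimension at most $k+1$. Afterwards $P$ is replaced by $P+\eta\iota u$.

An offline path that starts at $P$ can serve a run or a round and reach $P+\eta\iota u$ at cost at most $\eta$. An offline path at $Q$ serves a round at $P$ for free.

A round always starts with the algorithm on the line through $P$ and $Q$. Its last request is the line through the updated points. When the algorithm is at $qP+(1-q)Q$, we call $q$ and $1-q$ the *weights* of $P$ and $Q$. Weights may be negative. The next lemma takes the place of the escape-price argument in [8].

**Lemma 5.** *Consider a round of size $\eta$ at $P$. Let $a$ be the norm of $P-Q$ on the coordinates used by $\iota$, and suppose that its norm $b$ on the other coordinates is positive. Let $q$ and $q'$ be the weights of $P$ before and after the round. The adversary can choose the sequence so that, for some $V\ge|q'-q|$, the algorithm's cost $K$ in the round satisfies*
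$$K\ge bV\qquad\text{and}\qquad K\ge v\eta q+(b-a-2v\eta)V .$$

*Proof.* Since $b>0$, the algorithm's positions have unique representations
$$x_t=Q+q_t(P-Q)+\eta\iota w_t .$$
Here $(w_0,q_0)=(0,q)$, and $(w_t,q_t)$ lies in the linear span of $\mathcal F_t\times\{1\}$. Put $V=\sum_t|\Delta q_t|$ and $W=\sum_t\|\Delta w_t\|$. Treating the two groups of coordinates separately gives
$$K\ge bV\qquad\text{and}\qquad K\ge\eta W+(b-a)V .$$
It remains to find a sequence with $W+2vV\ge vq$. We may assume $q>0$.

Let $y_t\in\mathcal F_t$ be the positions of an online algorithm that attains the value of $\mathcal G$. Then $\sum_t\|\Delta y_t\|\le v$ and $\|y_t\|\le v$. Define
$$z_t=\frac{w_t+(q-q_t)y_t}{q}.$$
The vector $(z_t,1)$ lies in the span of $\mathcal F_t\times\{1\}$, so $z_t\in\mathcal F_t$. Also $z_0=0$, and $z_t$ depends only on $\mathcal F_1,\dots,\mathcal F_t$. So $z$ is an online algorithm for $\mathcal G$, and it pays at least $v$ on some sequence. We have
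$$q\,\Delta z_t=\Delta w_t+(q-q_t)\Delta y_t-(\Delta q_t)\,y_{t-1}.$$
Summing the norms on that sequence gives $vq\le W+2vV$. □

The following random race between two points is the central idea of [8].

**Lemma 6.** *Let $P\ne Q$ agree on the coordinates used by $\iota$, and let $h\ge1$ be an integer with*
$$\|P-Q\|\ge4v/h^2+2\|u\|/h .$$
*There is a finite set of sequences of subspaces of dimension at most $k+1$ with the following properties.*

- *For each sequence there is $R\in\{P,Q\}$ such that the sequence ends with $\{R+\iota u\}$ and can be served from $R$ at cost at most 1.*
- *Every online algorithm that starts on the line through $P$ and $Q$ pays at least $v(1+\frac1{2h})$ on one of the sequences.*

*Proof.* Let $\eta=2/h^2$. Play rounds of size $\eta$, each at $P$ or at $Q$. Stop when the numbers of rounds at the two points differ by $h$, or when $h^2$ rounds have been played. Let $\tau$ be the number of rounds, and $\delta$ the absolute value of the final difference.

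Take a point with the smaller number $\ell=(\tau-\delta)/2$ of rounds. Request its current position, and finish with a run of size $1-\ell\eta\ge0$ from there. Our set consists of all sequences that can arise in this way. The offline path that follows the chosen point pays at most 1.

For the online cost, choose the point of each round by a fair coin, and then choose its sequence by Lemma 5. In every round, $a\le h\eta\|u\|$, and $b$ is the initial distance between $P$ and $Q$. Hence $b-a-2v\eta\ge0$. The two weights sum to 1 and are fixed before the coin is tossed. So each round costs at least $v\eta/2$ in conditional expectation. Including the final run, the expected cost is at least
$$v\eta\,\mathbb E[\tau]/2+v(1-\eta\,\mathbb E[\ell])=v+v\eta\,\mathbb E[\delta]/2 .$$
By optional stopping, $\mathbb E[\delta^2]=\mathbb E[\tau]$. Since always $\delta^2+\tau\ge h^2$, it follows that $\mathbb E[\delta^2]\ge h^2/2$. As $\delta\le h$, we get $\mathbb E[\delta]\ge h/2$. The expected cost is therefore at least $v+v/(2h)$, and some outcome of the coins costs at least this much. □

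The race needs two separated points. Our first use of it lets the optimum pay for the separation. This gives a linear bound, as in [10], with subspaces as requests.

**Lemma 7.** *For every integer $k\ge0$ there is a gadget of rank $k$ in $\ell_1^{k+1}$ with target 0 and value at least $1+k/69$.*

*Proof.* For $k=0$, request the point $1/2$ and then the point $0$.

Given a gadget with target 0 and value $v\ge1$, let $h=\lceil16v\rceil$. Add a coordinate with basis vector $e$, and put $P=e/(8h)$ and $Q=-P$. Then $\|P-Q\|=1/(4h)\ge4v/h^2$, and the origin lies on the line through $P$ and $Q$. Apply Lemma 6, and then request the origin. The optimal cost is at most $1+1/(4h)$. After scaling down by this factor, the value is at least
$$v\cdot\frac{1+1/(2h)}{1+1/(4h)}=v+\frac v{4h+1}\ge v+\frac1{69}. \qquad\square$$

Our second use creates the separation by playing the gadget itself, so that the online algorithm pays the factor $v$ for it as well.

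**Lemma 8.** *Suppose that there is a gadget of rank $k$ in $\ell_1^n$ with target $u$ and value $v>0$. Let $I$ be a set of coordinates with $\theta=\|u_I\|\ge1/v$. Then there is a gadget of rank $k+1$ in $\ell_1^{n+2|I|}$ with value at least $v+\sqrt{v\theta}/20$. Its target is obtained from $u$ by splitting each coordinate in $I$ into three equal parts.*

*Proof.* Add two copies $I_1$ and $I_2$ of the coordinates $I$. Let $\iota_0$ be the inclusion of the original space. For $c=1,2$, let $\iota_c$ send $I$ to $I_c$ and fix the other coordinates. The new sequences have three stages.

**Separation:** Let $M$ be a large integer and $\eta=1/M$. Request the line through $P=\eta\iota_1u$ and $Q=\eta\iota_2u$. Then play $M-1$ pairs of rounds of size $\eta$. Each pair consists of a round at $P$ with placement $\iota_1$, followed by a round at $Q$ with placement $\iota_2$. At the end, $P=\iota_1u$ and $Q=\iota_2u$. An offline path can reach either point at cost at most 1.

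The $i$-th pair starts with $P=i\eta\iota_1u$ and $Q=i\eta\iota_2u$. In its first round, $a=b=i\eta\theta$. In its second round, $a\le i\eta\theta+\eta$ and $b=(i+1)\eta\theta$. Let $K$ be the cost of the pair, and let $V$ be the sum of the two variations given by Lemma 5. If $q$ and $q'$ are the weights of $P$ before and after the first round, then $K\ge i\eta\theta V$ and
$$K\ge v\eta(q+1-q')-(2v+1)\eta V\ge v\eta-(3v+1)\eta V .$$
Eliminating $V$ shows that the stage costs at least
$$\frac vM\sum_{i=1}^{M-1}\Bigl(1+\frac{3v+1}{i\theta}\Bigr)^{-1}.$$
This tends to $v$ as $M\to\infty$. Fix $M$ so that it is at least $v-\sqrt{v\theta}/60$.

**Race:** Now $P-Q$ is supported on $I_1\cup I_2$ and has norm $2\theta$. Put $h=\lceil2\sqrt{v/\theta}\,\rceil$. From $1/v\le\theta\le1$ we obtain
$$4v/h^2\le\theta,\qquad2/h\le\theta,\qquad h\le3\sqrt{v/\theta}.$$
So Lemma 6 applies with the placement $\iota_0$. This stage costs the algorithm at least $v+\sqrt{v\theta}/6$, and it ends at $\iota_cu+\iota_0u$ for some $c\in\{1,2\}$.

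**Completion:** Play a run of size 1 with the placement $\iota_{3-c}$. It costs the algorithm at least $v$.

There are finitely many possible sequences. Each ends at $\iota_0u+\iota_1u+\iota_2u$ and has optimal cost at most 3. After scaling by $1/3$ we have a gadget with the stated target. Its value is at least $v+\frac13(\frac16-\frac1{60})\sqrt{v\theta}=v+\sqrt{v\theta}/20$. □

**Theorem 3.** *For $1\le k<d$, every deterministic or randomized algorithm for chasing subspaces of dimension at most $k$ in $\ell_1^d$ has competitive ratio $\Omega(k\min\{k,\log(2d/k)\})$. Consequently, the optimal ratio is $\Theta(k\log(2d/k))$ whenever $k<d\le2^k$.*

*Proof.* Let $\beta=\min\{k,\log_2(2d/k)\}$. If $\beta<552$, then Lemma 7 suffices. Otherwise put
$$j=\lfloor\beta/2\rfloor\ge276,\qquad m=\lfloor k/(2j)\rfloor\ge k/(4j),\qquad\theta=1/(2m).$$

Start with the gadget of rank $276m$ from Lemma 7, which has value at least $4m$. Add $m$ coordinates. Append to each sequence the point that equals $1/m$ in each new coordinate and 0 elsewhere, and scale by $1/2$. The result is a gadget of value at least $2m=1/\theta$, whose target equals $\theta$ in each new coordinate.

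Regard each new coordinate as a group. Apply Lemma 8 $j$ times to each group, always taking $I$ to be the whole group and adding the copies to it. The target has norm $\theta$ on every group throughout, and the value only grows. So the lemma remains applicable. Because $\theta\le1\le\sqrt{v\theta}$,
$$\bigl(\sqrt v+\sqrt\theta/50\bigr)^2\le v+\sqrt{v\theta}/20 .$$
Each of the $mj$ applications therefore raises $\sqrt v$ by at least $\sqrt\theta/50$. The final value is at least
$$\frac{(mj)^2\theta}{2500}=\frac{mj^2}{5000}\ge\frac{kj}{20000}=\Omega(k\beta).$$

The final gadget has rank $(276+j)m\le2jm\le k$. Its number of coordinates is
$$276m+1+3^jm\le4^jm\le\frac{2d}k\cdot\frac k{2j}\le d .$$
This proves the lower bound. If $d\le2^k$, then $\log_2(2d/k)\le2k$, so the bound matches Theorem 2. □

Theorem 3 also shows that the factor $1/(p-1)$ in Theorem 1 cannot be improved in general. Let $k\ge2$ and $1/k\le p-1\le1/\log_2k$, and take $d=\lceil4^{1/(p-1)}\rceil\ge k^2$. The norms of $\ell_p^d$ and $\ell_1^d$ differ by a factor of at most $d^{p-1}\le8$, and $\log_2(2d/k)\ge1/(p-1)$. So chasing subspaces of dimension at most $k$ in $\ell_p^d$ has competitive ratio $\Omega(k/(p-1))$.

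## References

1. A. Andoni, R. Krauthgamer, and K. Onak. Streaming algorithms via precision sampling. In *IEEE Symposium on Foundations of Computer Science*, 2011.
2. A. Antoniadis, N. Barcelo, M. Nugent, K. Pruhs, K. Schewior, and M. Scquizzato. Chasing convex bodies and functions. In *Latin American Symposium on Theoretical Informatics*, pages 68–81, 2016.
3. C. J. Argue, A. Gupta, and G. Guruganesh. Dimension-free bounds for chasing convex functions. In *Conference on Learning Theory*, 2020.
4. C. J. Argue, A. Gupta, G. Guruganesh, and Z. Tang. Chasing convex bodies with linear competitive ratio. In *ACM-SIAM Symposium on Discrete Algorithms*, 2020.
5. A. Backurs, P. Indyk, E. Price, I. Razenshteyn, and D. P. Woodruff. Nearly-optimal bounds for sparse recovery in generic norms, with applications to $k$-median sketching. arXiv:1504.01076, 2015.
6. N. Bansal, A. Gupta, R. Krishnaswamy, K. Pruhs, K. Schewior, and C. Stein. A 2-competitive algorithm for online convex optimization with switching costs. In *APPROX*, pages 96–109, 2015.
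7. M. Bienkowski, J. Byrka, M. Chrobak, C. Coester, Ł. Jeż, and E. Koutsoupias. Better bounds for online line chasing. In *Mathematical Foundations of Computer Science*, 2019.
8. S. Bubeck, C. Coester, and Y. Rabani. The randomized $k$-server conjecture is false! In *ACM Symposium on Theory of Computing*, 2023.
9. S. Bubeck, Y. T. Lee, Y. Li, and M. Sellke. Competitively chasing convex bodies. In *ACM Symposium on Theory of Computing*, 2019.
10. N. Christianson. A linear lower bound for convex body chasing in every norm. arXiv:2610.32670, 2026.
11. J. Friedman and N. Linial. On convex body chasing. *Discrete & Computational Geometry*, 9:293–321, 1993.
12. A. Y. Garnaev and E. D. Gluskin. On widths of the Euclidean ball. *Soviet Mathematics Doklady*, 30:200–204, 1984.
13. P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. *J. ACM*, 53(3):307–323, 2006.
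14. V. Koltchinskii and S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. *International Mathematics Research Notices*, 2015.
15. M. Sellke. Chasing convex bodies optimally. In *ACM-SIAM Symposium on Discrete Algorithms*, 2020.
16. C. Sohler and D. P. Woodruff. Subspace embeddings for the $L_1$-norm with applications. In *ACM Symposium on Theory of Computing*, 2011.
17. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
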